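# Worst-Case Travel Time of a Dubins Vehicle on a Rotating Sphere with Free Terminal Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the time after which a unit-speed Dubins vehicle can be at any location on a unit sphere is determined, the terminal orientation being free. For every turning radius $r\in(0,1)$, paths of length exactly $\ell$ are shown to reach all locations if and only if $\ell\ge T^*(r)$. Here, $T^*(r)$ is the larger of at most two explicit expressions, each of which requires at most one root of a scalar trigonometric equation. Suppose that the sphere rotates with a known constant angular velocity, and that speed and curvature are measured in the inertial frame. Then $T^*(r)$ is the worst case of the minimum travel time over all destinations and all angular velocities. The derivation uses a hidden convexity: the locations reachable at a given time project onto a convex set in the plane of the initial great circle. As $r\to1$, $T^*(r)=\pi^2/(2\arccos r)+O(1)$, which is asymptotically at least twice the worst case on a stationary sphere.

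## I. Introduction

A vehicle that must keep moving and cannot turn sharply, such as a fixed-wing aircraft, is commonly described by the model of Dubins [1]. When its destination moves, the relevant object is the set of locations that the vehicle can occupy at a prescribed time. On a plane, this set was constructed by Cockayne and Hall [2], and interception problems were solved in [3], [4]. Paths in 3D were treated in [5]. In these settings the reachable set is bounded, and some location is always out of reach.

On a unit sphere, the studies have concentrated on shortest paths. Let $C=L,R$ denote a left or right turn of the minimum radius $r$, and let $G$ denote a great circular arc. For a prescribed terminal orientation, candidate paths were obtained for $r\le\frac12$ in [6] and for $r\le\frac{\sqrt3}{2}$ in [7], and an analytic solver was given in [8]. For a free terminal orientation, the candidates were shown to be $CG$, $CC$ and their degenerate forms, first for $r\le\frac12$ [9] and then for $r\le\frac{\sqrt3}{2}$ [10]. In [10], the $G$ segment was also shown to have an angle of at most $\pi$, and a rotating sphere was mentioned as a variant for which a short list of candidates would be useful.

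The same equations describe a two-level quantum system with one bounded control. For that system, Boscain and Chitour [11] and Boscain and Mason [12] obtained the structure of time-optimal controls and studied the trajectories that leave a pole of the drift. In particular, the pole-to-pole transfer is solved in [12]. The Dubins problem corresponds instead to a start on the equator.

Since a sphere is compact, a question arises that has no planar counterpart: *how much time suffices to reach every destination, however the sphere rotates?* To the best of our knowledge, it has not been asked in the literature. A list of shortest paths does not answer it, because the vehicle cannot wait, and a location attainable at one time may be unattainable later. The contributions of this article, all valid for every $r\in(0,1)$ unless stated otherwise, are as follows:

1. Showing that the locations reachable at a given time have a convex projection (Lemma 1).
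2. Determining exactly which paths end on the boundary of the reachable set, and hence the set itself (Theorem 7).
3. Computing the first time at which this set is the whole sphere, and showing that it is the sharp worst-case travel time on a rotating sphere (Theorem 3).
4. Showing that, as $r\to1$, rotation can asymptotically at least double the worst-case travel time (Corollary 11 and Proposition 12).

## II. Model for the Reachable Locations and Candidate Boundary Paths

The Sabban frame model of [6], [10] is used. Let $g=(\mathbf X\ \ \mathbf T\ \ \mathbf N)$ collect the location, the heading and $\mathbf N=\mathbf X\times\mathbf T$. In terms of the arc length $s$,

$$\frac{dg}{ds}=g\,[e_3+u_ge_1]_\times,\qquad g(0)=I,\qquad |u_g|\le U,$$

where $[a]_\times p=a\times p$ and the geodesic curvature $u_g$ is measurable. Define $\alpha\in(0,\frac\pi2)$ and $b$ by

$$U=\tan\alpha,\qquad r=\cos\alpha,\qquad b=\sin\alpha .$$

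The great circle $p_3=0$, along which the vehicle initially heads, is called the *equator*.

Let $\mathcal R(\ell)$ be the set of final locations of paths of length exactly $\ell$. It is compact by Filippov's theorem [13, Ch. 10]. Placing an arc of constant curvature before a path gives

$$e^{\delta[\Omega]_\times}\mathcal R(\ell)\subset\mathcal R(\ell+\delta)\quad\text{for }\delta\ge0,\ \ \Omega=e_3+u_ge_1,\ \ |u_g|\le U. \tag{1}$$

If the sphere rotates beneath the vehicle with angular velocity $\Omega\in\mathbb R^3$, a destination initially at $p$ is at $e^{\ell[\Omega]_\times}p$ at time $\ell$. Hence, the worst-case travel time is

$$W(\Omega)=\sup_{p\in S^2}\ \inf\{\ell\ge0:\ e^{\ell[\Omega]_\times}p\in\mathcal R(\ell)\}.$$

It is convenient to read a path backwards. For a path of length $r\tau$ and $t\in[0,\tau]$, let

$$y(t)=g(r\tau-rt)^{-1}g(r\tau)e_1,\qquad u(t)=u_g(r\tau-rt)/U .$$

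Thus $y(t)$ is the final location as seen from the vehicle when the remaining length is $rt$. It satisfies $\dot y=\omega(u)\times y$ with $\omega(u)=bu\,e_1+re_3$, that is,

$$\dot y_1=-ry_2,\quad \dot y_2=ry_1-buy_3,\quad \dot y_3=buy_2,\qquad y(0)=e_1,\quad |u|\le1. \tag{2}$$

Hence, $\mathcal R(r\tau)$ is the reachable set of (2) at time $\tau$, and the duration of a turn equals its arc angle. Replacing $u$ by $-u$ reflects a trajectory in the equator. The projection of $y$ is denoted by $x=(y_1,y_2)$.

**Lemma 1.** *For every $\ell\ge0$, there is a compact convex subset $K(\ell)$ of the closed unit disc such that $\mathcal R(\ell)=\{p\in S^2:(p_1,p_2)\in K(\ell)\}$.*

*Proof.* The projection of a trajectory of (2) is a Lipschitz curve in the disc that satisfies, almost everywhere,

$$x(0)=(1,0),\qquad \dot x_1=-rx_2,\qquad |\dot x_2-rx_1|\le b\sqrt{1-|x|^2}. \tag{3}$$

Conversely, given such a curve, let $y_3=\sqrt{1-|x|^2}$. Set $u=(rx_1-\dot x_2)/(by_3)$ where $y_3>0$, and $u=0$ elsewhere. Where $y_3>0$, differentiation gives $\dot y_3=bux_2$. Hence $y_3$ is Lipschitz, and its derivative vanishes almost everywhere on its zero set. Therefore, $(x,y_3)$ solves (2).

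Since $\sqrt{1-|x|^2}$ is concave, the solutions of (3) form a convex set, and so do their endpoints. Reflection supplies both signs of $p_3$. ∎

**Remark.** The step from (2) to (3) resembles lossless convexification [14] and the unfolding of a curve about a point [15]. It also applies on $S^n$ for every $n\ge2$. Indeed, for a path ending at $p$, the pair $(\mathbf X\cdot p,\mathbf T\cdot p)$, read backwards, satisfies (3), and every solution of (3) is realized in a great two-sphere. Hence, the same sets $K(\ell)$, and part 1 of Theorem 3 below, hold in every dimension.

Pontryagin's Maximum Principle is used in the following form [13, Ch. 12]. If $y(\tau)$ is a boundary point of $\mathcal R(r\tau)$, then every control leading to it admits a unit vector $\lambda(t)\perp y(t)$, with $\dot\lambda=\omega(u)\times\lambda$, such that $u$ maximizes $\lambda\cdot(\omega(u)\times y)$. In terms of the unit vector $M=y\times\lambda$,

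$$\dot M_1=-rM_2,\quad \dot M_2=rM_1-buM_3,\quad \dot M_3=buM_2,\qquad uM_1=|M_1|. \tag{4}$$

Moreover, $M_1(0)=0$, and $H=rM_3+b|M_1|$ is constant.

A *full turn* is an interval of length $2\pi$ on which $u$ is constantly $1$ or constantly $-1$. It produces the identity rotation. The next lemma is the fixed-time version of a classification known from [10]–[12].

**Lemma 2.** *Up to an overall sign, a control leading to a boundary point of $\mathcal R(r\tau)$ has one of the following forms:*

- *(A) $u=(-1)^k$ on $(kv,(k+1)v)$ for $k=0,1,\dots$, where $v\in(0,2\pi)$.*
- *(B) $u=0$ outside finitely many full turns and, possibly, one shorter turn that ends at $\tau$.*

*Proof.* Suppose $M_2(0)\ne0$. By symmetry, let $M_2(0)<0$. At each zero of $M_1$, $M_3=H/r$, so $|M_2|=|M_2(0)|$ and the zero is simple. Hence, $M(0)$ determines the solution of (4). Write $H=\sin h$, where $|h|<\frac\pi2-\alpha$, and define $v\in(0,2\pi)$ by

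$$\cos\tfrac v2=-U\tan h. \tag{5}$$

Substitution shows that on $[kv,(k+1)v]$, with $u=(-1)^k$ and $\xi=t-(k+\frac12)v$, this solution is

$$\begin{aligned}uM_1&=b\sin h+r\cos h\cos\xi,\\ uM_2&=\cos h\sin\xi,\\ M_3&=r\sin h-b\cos h\cos\xi.\end{aligned} \tag{6}$$

This is form (A).

If $M(0)=-e_3$, then $H=-r$ forces $M\equiv-e_3$, and $u=0$ by (4). If $M(0)=e_3$, then $M=e_3$ at every zero of $M_1$, and $u=0$ almost everywhere on this zero set. At time $a$ after leaving $e_3$,

$$uM_1=rb(1-\cos a),\qquad uM_2=-b\sin a. \tag{7}$$

Hence, each turn lasts $2\pi$ unless it is cut off at $\tau$. This is form (B). ∎

Some notation is needed for the main result. For $k\ge1$, let $I_k=[\frac{\pi}{2k+2},\frac{\pi}{2k})$. Let

$$m=\Big\lceil\frac{\pi}{2\alpha}\Big\rceil-1,$$

so that $\alpha\in I_m$. For $k\in\{m-1,m\}$ with $k\ge1$, let $\sigma_k$ be the largest root in $I_k$, if there is one, of

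$$\sin\sigma=-U\cos\big((2k+1)\sigma\big), \tag{8}$$

and define

$$T_k=r\left[(2k+1)\Big(\pi-\arcsin\frac{\cos\sigma_k}{r}\Big)+\arcsin\frac{\sin((2k+1)\sigma_k)}{b}\right]. \tag{9}$$

For $m=1$, which means $U\ge1$, define also

$$T_0=\pi-\arcsin\frac1U+r\arccos\Big(-\frac1{U^2}\Big). \tag{10}$$

**Theorem 3.** *Let $r\in(0,1)$. Then $T_m$ is defined. Set*

$$T^*(r)=\max\{T_{m-1},T_m\},$$

*where $T_{m-1}$ is omitted if it is undefined, as it always is for $m\ge5$. The following statements hold.*

1. *$\mathcal R(\ell)=S^2$ if and only if $\ell\ge T^*(r)$.*
2. *$W(\Omega)\le T^*(r)$ for every $\Omega\in\mathbb R^3$. Equality holds for $\Omega=e_3+u_ge_1$ with $|u_g|\le U$.*
3. *For $\Omega=e_3$, some destination on the equator has minimum travel time exactly $T^*(r)$. It is reached by an $LG$ path if $T^*=T_0$, and by a path of $k+1$ segments of type $C$ if $T^*=T_k$ with $k\ge1$.*

The rotations in part 2 are those for which the vehicle could remain above its starting point forever. In part 3, the destination moves along the vehicle's initial great circle at the vehicle's own speed.

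The proof uses two families of controls, called *basic* controls. For each of them, $t_0$ denotes the time at which $y$ leaves the equator, and $t_1$ the time of its first return.

### A. Paths made of turns

The first family consists of the controls of form (A), with $M$ given by (6) and $\lambda=M\times y$. They are parameterized by $h\in(\alpha-\frac\pi2,\frac\pi2-\alpha)$, and $t_0=0$. Define $\sigma\in[\alpha,\frac\pi2)$ and $E$ by

$$\sin\sigma=\frac{b}{\cos h},\qquad E=r\cos h+b\sin h\cos\xi\ \ge\ \cos(\alpha+|h|)>0 .$$

From (5) and (6),

$$r\sin\tfrac v2=\cos\sigma,\qquad 1-M_3^2=E^2+b^2\sin^2\xi,\qquad E\cos h=r-HM_3. \tag{11}$$

**Lemma 4.** *Along such a control, $y_3=\sqrt{1-M_3^2}\,\sin\Lambda$, where $\Lambda$ is continuous and strictly increasing, $\Lambda(kv)=2k\sigma$, and*

$$\Lambda=(2k+1)\sigma+\arctan\frac{b\sin\xi}{E}\quad\text{on }[kv,(k+1)v]. \tag{12}$$

*Consequently, $t_1$ is the solution of $\Lambda=\pi$, and $y_3>0$ on $(0,t_1)$. If $\sigma\in I_k$, then $t_1\in(kv,(k+1)v]$; in particular, $t_1>v$.*

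*Proof.* Since $(y,\lambda,M)$ is orthonormal, $\lambda_3^2+y_3^2=1-M_3^2>0$. Let $\Lambda$ be the continuous argument of $\lambda_3+iy_3$. As $\lambda_3(0)=-M_2(0)>0$, one can take $\Lambda(0)=0$. Using $\dot y_3=buy_2$ and $\dot\lambda_3=bu\lambda_2$,

$$\dot\Lambda=\frac{bu(y_2\lambda_3-y_3\lambda_2)}{1-M_3^2}=\frac{b|M_1|}{1-M_3^2}. \tag{13}$$

By (6) and (11), this is the $\xi$-derivative of $\arctan(b\sin\xi/E)$. At $\xi=\pm\frac v2$, $E=\cos h\cos^2\sigma/r$, and so $b\sin\xi/E=\pm\tan\sigma$. Integration over successive turns gives (12). ∎

### B. Paths with a great circular arc

The second family is parameterized by $\varphi\in(0,\pi)$. Here, $u=0$ until $t_0=\varphi/r$, and $u=1$ afterwards. Read forwards, this is an $LG$ path whose $G$ segment has angle $\varphi$. The vector $M$ equals $e_3$ until $t_0$ and then follows (7). With $a=t-t_0$,

$$y_3=b\,[\,r\cos\varphi\,(1-\cos a)+\sin\varphi\sin a\,].$$

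This is positive until $a=\pi+2\arctan(r\cot\varphi)<2\pi$. Hence, the length of the path at the first return is

$$rt_1=D(\varphi):=\varphi+r\pi+2r\arctan(r\cot\varphi). \tag{14}$$

## III. Exact Description of the Reachable Set

A basic control is called *active* at time $\tau$ if $t_0<\tau<t_1$. It will be shown that the active controls are exactly those that trace the boundary in the open upper hemisphere. Necessity follows from a symmetry argument of the kind used for Maxwell points in geometric control.

**Lemma 5.** *Every boundary point of $\mathcal R(r\tau)$ with positive third coordinate equals $y(\tau)$ for an active basic control.*

*Proof.* Let $u$ lead to such a point. By Lemma 2, $u$ and every other control with the same endpoint at time $\tau$ has form (A) or (B), up to sign.

Suppose $u$ has form (B). Since $y_3(\tau)>0$, the shorter final turn is present. If there were a full turn, it could be deleted, and a full turn opposite to the final turn could be appended. The endpoint would be unchanged. The new control would not have form (A), since it contains a full turn, nor form (B), since an incomplete turn ends before $\tau$. Hence, $u$ vanishes for a time $\varphi/r\ge0$ and then makes one incomplete turn.

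If $\varphi=0$, then $u$ has form (A). Suppose $\varphi\ge\pi$. Rotation by $\pi$ about $e_3$ interchanges $\omega(1)$ and $\omega(-1)$. Hence, the same endpoint is reached by using $u=0$ for time $(\varphi-\pi)/r$, making the opposite turn, and using $u=0$ for time $\pi/r$. This control has neither form. Therefore, $\varphi<\pi$, in agreement with the bound on $G$ segments in [10].

Thus, up to sign, $u$ agrees with a basic control, and $\tau>t_0$. Suppose $\tau>t_1$. Since $y_3(t_1)=0$, reversing the sign of $u$ on $(0,t_1)$ preserves the endpoint.

- In the first family, the new control switches for the first time at $v<t_1$. It can have form (A) only if it equals $-u$ throughout, which is false, and it does not have form (B).
- In the second family, the new control vanishes on an interval and has an incomplete turn ending before $\tau$. So it has neither form.

Hence, $\tau\le t_1$. The condition $y_3(\tau)>0$ excludes $\tau=t_1$ and fixes the sign of $u$. ∎

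Sufficiency follows from the convexity of (3), in the manner of Mangasarian's theorem [16]. A direct computation is given, since the costate of (3) is singular on the equator.

**Lemma 6.** *Let $(y,M)$ correspond to a basic control, and let $\tilde y$ be any trajectory of (2). Then*

$$M_2(\tilde y_1-y_1)-M_1(\tilde y_2-y_2)\le0\quad\text{on }(t_0,t_1).$$

*If, in addition, $\tilde y(t_1)=y(t_1)$, then $|\tilde y_3|=y_3>0$ on $(t_0,t_1)$.*

*Proof.* Let $\tilde u$ be the control of $\tilde y$, and set

$$d=\tilde x-x,\qquad P=M_2d_1-M_1d_2,\qquad \Phi=P/y_3 .$$

From (2) and (4), $\dot P=-buM_3d_1+bM_1(\tilde u\tilde y_3-uy_3)$. Using $M\cdot y=0$ and $uM_1=|M_1|$,

$$\begin{aligned}y_3^2\,\dot\Phi&=b|M_1|(x\cdot\tilde x-1)+bM_1\tilde u\,y_3\tilde y_3\\&\le b|M_1|\,(x\cdot\tilde x+y_3|\tilde y_3|-1)\le0,\end{aligned} \tag{15}$$

where the last step is the Cauchy–Schwarz inequality. Hence, $\Phi$ is nonincreasing on $(t_0,t_1)$.

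It is claimed that $\Phi\to0$ at an endpoint $\bar t$ of this interval whenever $\tilde y(\bar t)=y(\bar t)$. Let $\delta=|t-\bar t|$, and note that $\big|\frac{d}{dt}|d|\big|\le b(|\tilde y_3|+|y_3|)$ by (2). Near $\bar t$ and inside the interval, $u$ is constantly $1$ or $-1$.

- If $y_2(\bar t)\ne0$, then $y_3$ is of exact order $\delta$, $\tilde y_3=O(\delta)$, and $d=O(\delta^2)$.
- If $y_2(\bar t)=0$, then $y(\bar t)=\pm e_1$ and $\dot y_2(\bar t)=\pm r$. Hence, $y_3$ is of exact order $\delta^2$, $\tilde y_3=O(\delta^2)$, and $d=O(\delta^3)$.

The claim follows in both cases.

For the first family, the claim gives $\Phi(0^+)=0$. For the second family, (7) gives

$$\Phi(t_0^+)=\frac{\cos\varphi-\tilde y_1(t_0)}{\sin\varphi}\le0,$$

because a path of length $\varphi<\pi$ ends within distance $\varphi$ of $e_1$. Hence, $\Phi\le0$ in both families.

If $\tilde y(t_1)=y(t_1)$, then $\Phi(t_1^-)=0$, and so $\Phi\equiv0$. Since $M_1$ has finitely many zeros in $(t_0,t_1)$, equality in (15) forces $(\tilde x,|\tilde y_3|)=y$ on this interval. ∎

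**Theorem 7.** *Let $r\in(0,1)$ and $\tau>0$. The boundary points of $\mathcal R(r\tau)$ with positive third coordinate are exactly the endpoints $y(\tau)$ of the active basic controls. Furthermore, $\mathcal R(r\tau)$ is the complement of the union, over these controls, of the nonempty open caps*

$$\{p\in S^2:\ M_2(\tau)(p_1-y_1(\tau))>M_1(\tau)(p_2-y_2(\tau))\}. \tag{16}$$

*All these caps are centred on the equator.*

*Proof.* For an active control, $y_3>0$ and $M\cdot y=0$ imply $(M_1,M_2)\ne0$. Hence, (16) is a nonempty cap centred on the equator, with $y(\tau)$ on its boundary. By Lemma 6, it is disjoint from $\mathcal R(r\tau)$. Together with Lemma 5, this proves the first statement.

It remains to show that each $p\notin\mathcal R(r\tau)$ lies in one of the caps. A short turn with $u=1$ followed by $u=0$ has neither form (A) nor form (B). Its endpoint is therefore an interior point of $\mathcal R(r\tau)$ off the equator, and its projection $o$ is an interior point of $K(r\tau)$.

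The segment from $o$ to $(p_1,p_2)$ leaves $K(r\tau)$ at a point of the open disc. By Lemma 5, this point is $x(\tau)$ for an active control. The difference between the two sides of (16) is a nonconstant affine function on the plane. It is nonpositive on $K(r\tau)$, hence negative at $o$, and it vanishes at $x(\tau)$. It is therefore positive at $(p_1,p_2)$. ∎

Thus, the vehicle can be anywhere exactly when no basic control is active. In the following section, the latest return time is computed.

## IV. Longest Basic Path and Proof for Theorem 3

For $\sigma\in I_k$, define

$$\mu=(2k+1)\sigma-\pi\in[-\sigma,\sigma),\qquad F(\sigma)=\frac{\sin\sigma}{\cos\mu}.$$

Equation (8) is then $F(\sigma)=U$.

**Lemma 8.** *In the first family, $t_1$ is a continuous function of $h$. It is increasing for $h\le0$. For $h>0$ and $\sigma$ interior to some $I_k$, $dt_1/dh$ has the sign of $U-F(\sigma)$, and it vanishes exactly when $M_3(t_1)=0$.*

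*Proof.* Continuity follows from Lemma 4, since $\Lambda$ is jointly continuous in $(t,h)$ and strictly increasing in $t$. For all but finitely many $h$, $\sigma$ is interior to some $I_k$. Then $t_1$ is interior to a turn, $\dot\Lambda(t_1)>0$, and $dt_1/dh=-\partial_h\Lambda/\dot\Lambda$.

To differentiate (12) at fixed $t$, note that

$$\frac{d\sigma}{dh}=\tan\sigma\tan h,\qquad \frac12\frac{dv}{dh}=\frac{\tan\sigma}{\cos h},\qquad \frac{\partial E}{\partial h}\Big|_\xi=-M_3 .$$

Also, by (13), (11) and $b|M_1|=H-rM_3$,

$$H-\dot\Lambda=\frac{M_3(r-HM_3)}{1-M_3^2}=\frac{M_3E\cos h}{1-M_3^2}.$$

Therefore,

$$\begin{aligned}\partial_h\Lambda&=(2k+1)\frac{\tan\sigma}{\cos h}(H-\dot\Lambda)+\frac{bM_3\sin\xi}{1-M_3^2}\\&=\frac{M_3}{1-M_3^2}\big[(2k+1)E\tan\sigma+b\sin\xi\big].\end{aligned}$$

The bracket is positive, because $b\sin\xi\ge-E\tan\sigma$ and $k\ge1$. Hence, $dt_1/dh$ has the sign of $-M_3(t_1)$. For $h<0$, $rM_3=H-b|M_1|<0$, so $t_1$ is increasing.

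Now let $h>0$. At $t=t_1$, (11) and (12) give

$$\cos\mu=\frac{E}{\sqrt{1-M_3^2}},\qquad \sin\mu=\frac{-b\sin\xi}{\sqrt{1-M_3^2}}. \tag{17}$$

Using $E\cos h=r-HM_3$,

$$r^2-\cos^2h\cos^2\mu=\frac{M_3\,[\,2rH-(r^2+H^2)M_3\,]}{1-M_3^2}.$$

The bracket is positive, because $0<H<r$ and $M_3\le H/r$. Hence, $M_3(t_1)$ has the sign of $r-\cos h\cos\mu$. Since $\cos h=b/\sin\sigma$, this is the sign of $F(\sigma)-U$. ∎

**Lemma 9.** *On each $I_k$, the function $F$ is strictly log-convex and satisfies $F\le\tan\sigma$. Equality holds at the left endpoint and in the limit at the right endpoint, and nowhere else. Furthermore,*

1. *$F>\tan\frac{\pi}{2k+4}$ on $I_k$ for every $k\ge1$;*
2. *$F$ is strictly increasing on $I_k$ for every $k\ge4$.*

*Proof.* The comparison with $\tan\sigma$ follows from $|\mu|\le\sigma$. Since $\sin\sigma\ge2\sigma/\pi\ge1/(k+1)$,

$$(\log F)''=(2k+1)^2\sec^2\mu-\csc^2\sigma>0 .$$

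For part 1, let $f(\nu)=\csc^2\theta$ with $\theta=\pi/(2\nu)$. For $\nu\ge2$,

$$f'(\nu)=\frac{4\theta^2\cos\theta}{\pi\sin^3\theta}\ge\frac{4\cos\theta}{\pi\theta}\ge\frac{8\sqrt2}{\pi^2}>1 .$$

Hence, $\cot^2\frac{\pi}{2k+4}=f(k+2)-1>f(k+1)$. It follows that $F\ge\sin\frac{\pi}{2k+2}>\tan\frac{\pi}{2k+4}$.

For part 2, at the left endpoint $\theta=\frac{\pi}{2k+2}$,

$$(\log F)'=\cot\theta-(2k+1)\tan\theta=\tan\theta\,\big(\csc^2\theta-(2k+2)\big).$$

This is positive for $k\ge4$, because $\csc^2\theta>(2k+2)^2/\pi^2$ and $2k+2>\pi^2$. Convexity completes the proof. ∎

**Lemma 10.** *The quantity $T^*(r)$ is well defined, and it is the maximum of $rt_1$ over all basic controls.*

*Proof.* Consider the first family. By Lemma 8, only $h\ge0$ matters. On this range, $\sigma$ increases from $\alpha$ to $\frac\pi2$, passing through $I_m,I_{m-1},\dots,I_1$. Lemma 9 gives the sign of $U-F$ on each of these intervals.

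- On $I_m$, $F(\alpha)\le U$, and the limit of $F$ at the right endpoint exceeds $U$. Hence, $\sigma_m\ge\alpha$ exists, $F<U$ on $(\alpha,\sigma_m)$, and $F>U$ to the right of $\sigma_m$.
- On $I_{m-1}$, for $m\ge2$, $F>U$ near both endpoints. Hence, the set where $F<U$ is empty or is an interval with right endpoint $\sigma_{m-1}$. For $m\ge5$, $F$ is increasing there, and (8) has no root.
- On $I_k$ with $k\le m-2$, $F>\tan\frac{\pi}{2m}>U$.

By Lemma 8, $t_1$ attains its maximum at $\sigma_m$ or $\sigma_{m-1}$. Since $t_1>v$ and $v$ can be arbitrarily close to $2\pi$, this maximum is at least $2\pi$.

It remains to evaluate $t_1=(2k+1)\frac v2+\xi$ at $\sigma_k$. If $\sigma_k>\alpha$, then $h>0$, $\sigma_k$ is interior to $I_k$, and $M_3(t_1)=0$. Since $v>\pi$, (11) gives $\frac v2=\pi-\arcsin(\cos\sigma_k/r)$. From (6) and (17),

$$\cos\xi=\frac{\tan h}{U}>0,\qquad \sin\xi=\frac{\sin((2k+1)\sigma_k)}{b}.$$

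Hence, $rt_1=T_k$. If instead $\sigma_m=\alpha$, then $\alpha=\frac{\pi}{2m+2}$, $v=\pi$ and $t_1=(m+1)\pi$, which again agrees with (9).

For the second family, (14) gives $D(0^+)=2\pi r$ and

$$D'(\varphi)=\frac{b^2\sin^2\varphi-r^2}{b^2\sin^2\varphi+r^2}.$$

If $U<1$, then $D$ is decreasing, and this family does not affect the maximum. If $U\ge1$, then $D$ is at most the larger of $2\pi r$ and its value at $\varphi=\pi-\arcsin(1/U)$. At this $\varphi$, the turn has angle

$$\pi-2\arctan\sqrt{1-2r^2}=\arccos(-1/U^2),$$

and so $D=T_0$. ∎

*Proof for Theorem 3.* If $r\tau\ge T^*$, no basic control is active by Lemma 10. Theorem 7 then gives $\mathcal R(r\tau)=S^2$. If $r\tau<T^*$, a maximizing basic control is active at some time $\tau'>\tau$, so $\mathcal R(r\tau')\ne S^2$. By (1), $\mathcal R(r\tau)\ne S^2$ as well. This proves part 1.

Part 1 implies $W(\Omega)\le T^*$ for all $\Omega$. For $\Omega=e_3+u_ge_1$ with $|u_g|\le U$, the sets $e^{-\ell[\Omega]_\times}\mathcal R(\ell)$ increase with $\ell$ by (1). Hence, for each $\ell<T^*$, some destination cannot be reached at any time up to $\ell$. This proves part 2.

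For part 3, take a maximizing basic control, and consider the destination that is at $y(t_1)$ at time $T^*=rt_1$. Suppose it could be reached at a time $r\tau'<T^*$. Extend the corresponding trajectory $\tilde y$ of (2) by $u=0$. Then $\tilde y(t_1)=y(t_1)$ and $\tilde y_3=0$ on $[\tau',t_1]$, contradicting Lemma 6. The path types follow from Lemma 4 and the proof of Lemma 10. ∎

## V. Dependence on the Turning Radius and on the Rotation

Rounded values of (9) and (10) are listed below. The first two rows show that both entries of the maximum in Theorem 3 are needed.

| $r$ | $m$ | $T_{m-1}$ | $T_m$ | Path in part 3 of Theorem 3 |
|---|---|---|---|---|
| $1/2$ | 1 | **3.481** | 3.468 | $LG$ |
| $1/\sqrt2$ | 1 | 3.792 | **5.047** | $CC$ |
| $\sqrt3/2$ | 2 | undefined | **8.385** | $CCC$ |
| $\cos(\pi/10)$ | 4 | undefined | **14.939** | $CCCCC$ |

As $r\to0$, (8) gives $\frac\pi2-\sigma_1\sim r/3$. Hence,

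$$T_1/r\to\pi+3\arccos\tfrac13=2\pi+\arccos\tfrac{23}{27}.$$

This is the known time at which the hole in the planar reachable set closes [2], [3]. For small $r$, however, $T_0$ is the larger entry, since $T_0\to\pi$. The opposite limit is described next.

**Corollary 11.** *If $r=\cos\frac{\pi}{2j}$ for an integer $j\ge5$, then $T^*(r)=j\pi r$. As $r\to1$,*

$$T^*(r)=\frac{\pi^2}{2\alpha}+\frac{\pi\eta}{2}-\arcsin\eta+O(\sqrt\alpha),\qquad \eta=2m+1-\frac\pi\alpha\in[-1,1).$$

*In particular, $T^*(r)-\pi^2/(2\alpha)$ stays bounded but has no limit.*

*Proof.* In the first case, $m=j-1\ge4$, and $\alpha$ is the left endpoint of $I_m$. Part 2 of Lemma 9 gives $\sigma_m=\alpha$, and part 1 shows that (8) has no root in $I_{m-1}$. Hence, $T^*=(m+1)\pi r$.

As $r\to1$, $T^*=T_m$. Since $\sin\alpha\le\sin\sigma_m\le\tan\alpha$, it follows that $\sigma_m=\alpha+O(\alpha^3)$. Therefore,

$$\arcsin\frac{\cos\sigma_m}{r}=\frac\pi2+O(\alpha^2),\qquad \frac{\sin((2m+1)\sigma_m)}{b}=-\eta+O(\alpha).$$

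Substitution in (9) gives the expansion, because $\arcsin$ is Hölder continuous with exponent $\frac12$. The parameter $\eta$ runs through $[-1,1)$ for each $m\ge2$, so the remainder has no limit. ∎

The rotation $\Omega=e_3$ is resonant in the following sense.

**Proposition 12.** *If $r\ge1/\sqrt2$ and $w\ne1$, then*

$$W(we_3)\le\frac{\pi^2}{4\alpha}+2\pi+\frac{2\pi}{|w-1|}.$$

*Hence, $\limsup_{r\to1}W(we_3)/W(e_3)\le\frac12$ for every fixed $w\ne1$, including the stationary case $w=0$.*

*Proof.* Use the control of form (A) with $v=\pi$, for which

$$y(j\pi)=\big((-1)^j\cos2j\alpha,\ 0,\ \sin2j\alpha\big).$$

Choose $k\ge0$ with $(2k+2)\alpha\le\frac\pi2<(2k+4)\alpha$. On $[k\pi,(k+1)\pi]$, the quantity $\omega(-u)\cdot y$ passes from $\sin((2k-1)\alpha)\le r$ to $\sin((2k+3)\alpha)\ge r$. At some instant, it therefore equals $r=\omega(-u)\cdot e_3$. Reversing the turn at that instant brings $y$ to $e_3$ within a further time $2\pi$.

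Thus, by reflection, $\mathcal R(\ell_0)$ contains both poles for some $\ell_0\le(k+3)\pi\le\frac{\pi^2}{4\alpha}+2\pi$. This set is connected, being a continuous image of the convex set of controls. Hence, it contains a point $q$ on the parallel of any given destination.

By (1), $e^{\delta[e_3]_\times}q\in\mathcal R(\ell_0+\delta)$. This point moves along the parallel at angular rate $1$, and the destination moves at rate $w$. They coincide for some $\delta\le2\pi/|w-1|$. The last statement follows from Theorem 3 and Corollary 11. ∎

## VI. Conclusion

In this paper, the locations that a Dubins vehicle on a unit sphere can reach at a prescribed time, with free terminal orientation, were determined for every $r\in(0,1)$. They project onto a convex set. Their boundary off the equator is traced by two families of paths and their reflections, each up to its first return to the equator. The longest of these paths gives the time $T^*(r)$ from which every location is attainable.

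When speed and curvature are measured in the inertial frame, $T^*(r)$ is also the sharp worst-case travel time on a uniformly rotating sphere. It is attained by a destination that moves along the vehicle's initial great circle at the vehicle's speed. The value of $W(\Omega)$ for a general individual $\Omega$, and the corresponding time for a prescribed terminal orientation, are not determined here.
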